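# VALID PARTITIONS THAT ARISE BY CHANCE: DESIGN-FREE COUNTING AND INFERENCE FOR TRIMMED GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of regression data into inliers and $L$ outliers is *valid* if the least squares fit to the inliers gives every outlier a larger absolute residual than every inlier. Such partitions are the local minima of least trimmed squares. We study those that arise by chance from $N$ observations with $p$ coefficients, independent Gaussian errors and an arbitrary fixed design.

The largest possible expected number of valid partitions with $L$ outliers is $\binom{L+p}{p}$, up to a factor $3\min(L,p+1)^{3/2}$. Thus it does not grow with $N$. For $L\le N/2$ and a fixed confidence level, the ordinary confidence ellipsoid holds for all valid partitions at once if its critical value is raised to a constant times $p\log^{3/2}(e+L/p)$. We find the exact worst-case order of this critical value as a function of $N$, $L$ and $p$. The exponent $3/2$ cannot be lowered.

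When arbitrary outliers are added to the data, the upper bounds remain true for the valid partitions that exclude them. For known error variance, this gives a finite-sample test of the gap between inliers and outliers, with a critical value depending only on $p$ and the level. All the upper bounds come from one inequality, which says that Gaussian least squares behaves in distribution as though $p$ observations determined the fit.

## I. Introduction

Our setting is the linear model
$$y_i=\alpha^Tx_i+\sigma\varepsilon_i,\qquad i\in A=\{1,\dots,N\},$$
with independent standard Gaussian $\varepsilon_i$. The fixed regressors $x_i$ span $\mathbb R^p$ and are otherwise arbitrary. An intercept, if present, is counted in $p$. The data are clean until Section V, where outliers are added.

**Definition 1 (valid partition):** For $S\subset A$, let $L(S)=N-\#S$ and $G_S=\sum_{j\in S}x_jx_j^T$. If $G_S$ is nonsingular, let $\alpha_S$ be the least squares estimate from $S$, and put
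$$a_S=\max_{j\in S}|y_j-\alpha_S^Tx_j|/\sigma,\qquad b_S=\min_{i\notin S}|y_i-\alpha_S^Tx_i|/\sigma,\qquad b_A=\infty .$$
The partition $\{S,A-S\}$, or briefly $S$, is *valid* if $G_S$ is nonsingular and $a_S<b_S$.

This notion is due to [Kashyap and Maiyuran, 1993], who also require $\#S>N/2$. They identified valid partitions with the local minima of the trimmed sum of squares, the criterion of least trimmed squares [Rousseeuw, 1984]. Ties apart, valid partitions are also the fixed points of the concentration step of [Rousseeuw and Van Driessen, 2006]. Any rule that alternates between refitting and rejecting the residuals above a cutoff can stop only at one of them.

Kashyap and Maiyuran remarked that even clean data have many valid partitions. They proposed to retain those with a large gap between $b_S$ and $a_S$, and they reported the standard errors that would be correct had $S$ been fixed in advance. They deliberately left the regressors unrestricted. Their program raises three questions:

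1. How many valid partitions does chance produce?
2. How far can the reported standard errors mislead?
3. How large must a gap be to be significant?

A union bound over all inlier sets answers these questions at the price of a factor $\binom NL$. We show that the true price is about $\binom{L+p}{p}$, whatever the design. Two measures of estimation error will be used.

**Definition 2 (errors of a fit):** Let $\varepsilon$ be standard Gaussian, and put
$$F(t)=P(|\varepsilon|<t),\qquad \Lambda_t(u)=\log E\big[\exp(u\varepsilon)\,\big|\,|\varepsilon|<t\big],\qquad \Lambda_\infty(u)=u^2/2 .$$
With $u_j=x_j^T(\alpha_S-\alpha)/\sigma$, define
$$Q_S=\sum_{j\in S}u_j^2,\qquad H_S(t)=\sum_{j\in S}\Lambda_t(u_j),\qquad H_S=H_S(b_S).$$

For a fixed $S$, $Q_S$ is the $\chi^2_p$ variable that defines the ordinary confidence ellipsoid. The quantity $2H_S$ is an analogue of Huber type: $\Lambda_t$ is quadratic near zero and asymptotically linear.

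Section II proves the basic inequality, Theorem 3. Sections III, IV and V answer the three questions in turn. Section VI gives the designs which show that the first two answers are sharp, and Section VII compares the results with earlier work. The letters $c,C$ denote positive absolute constants. In the proofs we take $\alpha=0$ and $\sigma=1$, which is allowed by equivariance.

## II. The Basic Inequality

Completing the square gives
$$P(|\varepsilon-u|<t)=F(t)\exp\{\Lambda_t(u)-u^2/2\}.\tag{2.1}$$
The left side is largest at $u=0$, so $0\le\Lambda_t(u)\le u^2/2$. Since $\Lambda_t(u)=\log E[\cosh(u\varepsilon)\mid|\varepsilon|<t]$, it increases with $t$ and with $|u|$.

Let $n_S(\theta)$ be the $N(0,G_S^{-1})$ density of $\alpha_S$, and let $\pi_S(t)=P(a_S<t)$. Recall that $\alpha_S$ is independent of the vector of residuals on $S$.

**Theorem 1:** Let $T\subset S$ with $G_T$ nonsingular. For all $t>0$ and $\theta\in\mathbb R^p$,
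$$\frac{\det G_T}{\det G_S}\,n_S(\theta)\,\pi_S(t)\prod_{j\in S-T}\exp\Lambda_t(x_j^T\theta)\;\le\; n_T(\theta)\,\pi_T(t)\prod_{j\in S-T}P(|\varepsilon-x_j^T\theta|<t).$$

The proof is in the Appendix.

**Comment:** The product $n_S\pi_S$ is the density of the event that the fit from $S$ equals $\theta$ and all of $S$ lies within $t$ of it. The right side is the density of the same event when only $T$ is used for the fit. Now draw a $p$-subset of $S$ with probability proportional to its squared determinant. By the Cauchy–Binet formula, it lies in $T$ with probability $\det G_T/\det G_S$. So the fit behaves as though it depended only on this random $p$-subset.

The next theorem treats a single outlier.

**Theorem 2:** Let $U\subset A$ and $0\le\lambda<1$. Then
$$\sum_{i\in U}E\Big[\exp(\lambda Q_{T}/2)\,;\ a_T<|y_i-\alpha_T^Tx_i|/\sigma\Big]\le(p+1)(1-\lambda)^{-1-p/2},$$
where $T=U-\{i\}$ and terms with singular $G_T$ are omitted.

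The proof is in the Appendix.

**Theorem 3:** For every design, $0<z<1$ and $0\le\lambda<1$:

A. 
$$E\sum_{S\text{ valid},\ S\ne A}z^{L(S)-1}(1-z)^{p+1}\exp(\lambda H_S)\le(p+1)(1-\lambda)^{-1-p/2}.$$

B. For every fixed cutoff $t>0$,
$$E\sum_{S:\ a_S<t<b_S}z^{L(S)}(1-z)^{p}\exp(\lambda H_S(t))\le(1-\lambda)^{-p/2}.$$

**Proof:** Put $q=1-z$. By the Cauchy–Binet formula, $\det G_T$ is the sum of the squared determinants of the $p$-subsets of $T$. Hence
$$\sum_{T\subset S}q^{\#T}z^{\#(S-T)}\det G_T=q^p\det G_S.\tag{2.2}$$

*Part A.* Fix $S$ with $G_S$ nonsingular, and fix $i\notin S$. Let $t(\theta)=|\varepsilon_i-x_i^T\theta|$. Let $\mathcal E(S,i,\theta)$ be the event that the absolute residuals at $\theta$ are below $t(\theta)$ on $S$ and above $t(\theta)$ outside $S\cup\{i\}$. Let $I(\theta)$ be the indicator of the second condition. Almost surely, $S$ is valid if and only if $\mathcal E(S,i,\alpha_S)$ occurs for some $i$, and this $i$ is then unique.

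Given the errors outside $S$, the conditional expectation of $\exp(\lambda H_S)1_{\mathcal E(S,i,\alpha_S)}$ is
$$\int I(\theta)\,n_S(\theta)\,\pi_S(t(\theta))\prod_{j\in S}\exp\{\lambda\Lambda_{t(\theta)}(x_j^T\theta)\}\,d\theta .$$
Take $T\subset S$ with $G_T$ nonsingular. Bound $\lambda\Lambda_t(u)$ by $\lambda u^2/2$ for $j\in T$, and by $\Lambda_t(u)$ for $j\in S-T$. Apply Theorem 1 at each $\theta$, with $t=t(\theta)$, and remove the conditioning. This gives
$$\frac{\det G_T}{\det G_S}\,E\big[\exp(\lambda H_S);\mathcal E(S,i,\alpha_S)\big]\le E\big[\exp(\lambda Q_T/2);\mathcal E(S,i,\alpha_T)\big].\tag{2.3}$$

Multiply (2.3) by $q^{\#T+1}z^{N-\#T-1}$ and sum over $T$, $S$ and $i$. By (2.2), the left side becomes the left side of A.

On the right, fix $T$ and $i$. The events $\mathcal E(S,i,\alpha_T)$ for different $S\supset T$ are disjoint, and each implies $a_T<|\varepsilon_i-x_i^T\alpha_T|$. Put $U=T\cup\{i\}$. By Theorem 2, the right side is at most
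$$(p+1)(1-\lambda)^{-1-p/2}\sum_{\#U>p}q^{\#U}z^{N-\#U}.\tag{2.4}$$
The last sum is a binomial probability, so A follows.

*Part B.* Let $\mathcal E(S,\theta)$ be the event that the absolute residuals at $\theta$ are below $t$ on $S$ and above $t$ outside $S$. Then (2.3) holds for these events and $H_S(t)$, with the same proof. Sum it with the weights $q^{\#T}z^{N-\#T}$, and use disjointness and $E\exp(\lambda Q_T/2)=(1-\lambda)^{-p/2}$. ∎

**Comment:** Neither bound involves $N$ or the design. Example 2 shows that B cannot be improved for any $z$ and $\lambda$.

## III. The Number of Valid Partitions

Let $v_L$ be the expected number of valid partitions with exactly $L$ outliers, $1\le L\le N-p$. Theorem 3 bounds a weighted sum of the $v_L$. The following fact lets us isolate one term.

**Theorem 4:** For every design, $v_1\le v_2\le\dots\le v_{N-p}$.

The proof is in the Appendix.

**Theorem 5:** Let $1\le L\le N-p$.

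A. For every design, with the convention $0^0=1$,
$$v_L\le(p+1)\frac{(L+p-1)^{L+p-1}}{(L-1)^{L-1}p^{\,p}}\le3\min(L,p+1)^{3/2}\binom{L+p}{p}.\tag{3.1}$$

B. The supremum of $v_L$ over all designs with $N$ rows is at least $\binom{L+p}{p}$. For $L=1$ it equals $p+1$.

**Proof:** Take $\lambda=0$ in the proof of Theorem 3, and retain the last factor of (2.4). By Theorem 4,
$$v_L\,q^p\,(z^{L-1}-z^{N-p})\le\sum_{k=L}^{N-p}v_kz^{k-1}q^{p+1}\le(p+1)\Big\{1-\binom Npq^pz^{N-p}\Big\}.$$
Also $v_L\le v_{N-p}\le\binom Np$. Hence $v_Lq^pz^{L-1}\le p+1$. The choice $z=(L-1)/(L+p-1)$, or $z\to0$ if $L=1$, gives the first inequality in (3.1).

The second inequality is clear for $L=1$. For $L\ge2$ we use the estimate [MacWilliams and Sloane, 1977, Chapter 10]
$$\frac{n^n}{k^k(n-k)^{n-k}}\le\sqrt{8k(n-k)/n}\,\binom nk,\qquad 0<k<n,$$
with $n=L+p-1$ and $k=p$. It remains to note that $k(n-k)/n\le\min(L,p+1)$ and that
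$$(p+1)\binom{L+p-1}{p}=\frac{(p+1)L}{L+p}\binom{L+p}{p}\le\min(L,p+1)\binom{L+p}{p}.$$
Part B follows from Example 2 and (3.1). ∎

**Comment 1:** There is no such bound for arbitrary responses. Example 1 has $p=L=1$ and $N-1$ valid partitions, whereas $v_1\le2$.

**Comment 2:** The Hawkins–Bradu–Kass data have $N=75$, $p=4$ and ten gross outliers. There are about $8\times10^{11}$ ways to delete ten points. For clean Gaussian data with $p=4$, on average fewer than $15{,}300$ such deletions are valid, and this remains true for every larger $N$.

**Comment 3:** Validity is unchanged when the error vector is rescaled. Theorems 4 and 5 therefore hold for every spherically symmetric error vector that is almost surely nonzero.

## IV. Accuracy of the Estimates from Valid Partitions

For $0<\delta<1$, put
$$\kappa_L(\delta)=2\log\Big\{\delta^{-1}(p+2)\,2^{1+p/2}\,(L+1)\binom{L+p+1}{p+1}\Big\}.$$

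**Theorem 6:** For every design, with probability at least $1-\delta$, all valid partitions satisfy $H_S\le\kappa_{L(S)}(\delta)$.

**Proof:** Take $\lambda=1/2$ in Theorem 3A and integrate over $z$, using
$$\int_0^1z^{L-1}(1-z)^{p+1}dz=\Big\{L\binom{L+p+1}{p+1}\Big\}^{-1}.$$
Add the term $E\exp(H_A/2)=2^{p/2}$. We obtain
$$E\sum_{S\text{ valid}}\frac{\exp(H_S/2)}{(L(S)+1)\binom{L(S)+p+1}{p+1}}\le(p+2)2^{1+p/2}.$$
Markov's inequality completes the proof. ∎

Thus, for known $\sigma$, the explicit convex sets
$$R_S=\Big\{\beta:\ \sum_{j\in S}\Lambda_{b_S}\big(x_j^T(\alpha_S-\beta)/\sigma\big)\le\kappa_{L(S)}(\delta)\Big\}\tag{4.1}$$
are simultaneous confidence regions for $\alpha$. The analyst may search among the valid partitions and choose $L$ in any manner.

We next determine the critical value needed by the ordinary ellipsoid. For $d\ge1$ and $1\le L\le N/2$, put
$$\ell=\log(e+L/d),\qquad \Psi(d,L)=d\,\ell\,\Big(1+\frac{\ell}{\log(N/L)}\Big)^{1/2},\qquad\Psi(d,0)=d .$$
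Note that $\Psi$ increases with $L$ and that $\Psi(d,L)\le2d\,\ell^{3/2}$.

**Theorem 7:**

A. For every design and $0<\delta<1$, with probability at least $1-\delta$, all valid partitions with $L(S)\le N/2$ satisfy
$$(\alpha_S-\alpha)^TG_S(\alpha_S-\alpha)\le C\sigma^2\,\Psi\big(p+\log(1/\delta),\,L(S)\big).$$

B. For all $p\le N$ and $1\le L\le N/2$, there is a design for which, with probability at least $1/2$, some valid partition with at most $L$ outliers satisfies
$$(\alpha_S-\alpha)^TG_S(\alpha_S-\alpha)\ge c\,\sigma^2\,\Psi(p,L).$$

Part A is proved in the Appendix, and Part B in Example 3.

**Comment 1:** At a fixed level, the worst-case critical value has order

- $p$, when $L\le p$;
- $p\log(e+L/p)$, when $L\le\sqrt N$;
- $p\log^{3/2}(e+L/p)$, when $L$ is a fixed fraction of $N$, at most one half.

In the first case, a search for outliers costs only a constant factor, for every design and sample size.

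**Comment 2:** Validity is essential. Take $p=1$, with $x_j=1$ for $j\le L$ and $x_j=0$ otherwise. Deleting the negative errors among the first $L$ points gives $Q_S\approx L/\pi$ for large $L$. Restricting to valid partitions replaces this $L$ by at most $C\log^{3/2}L$.

**Comment 3:** Suppose $N\ge\max\{4p,\log_2(1/\delta)\}$. Then A holds at level $1-2\delta$, with a larger $C$, when $\sigma^2$ is replaced by the mean squared inlier residual. Indeed, each residual sum of squares is $\sigma^2\chi^2_k$ with $k\ge N/4$. For a small absolute constant $\eta$ we have $P(\chi^2_k\le\eta k)\le(e\eta)^{k/2}\le4^{-N}$, and there are at most $2^N$ subsets.

## V. Contaminated Data and Significant Partitions

Now suppose that only a fixed, unknown subset $A_0\subset A$ obeys the model. The remaining points $(x_i,y_i)$ are arbitrary and may depend on the clean data. A partition is *unmasked* if $S\subset A_0$. It then *swamps* the clean points of $A_0-S$. The quantities $N$, $L(S)$ and $b_S$ are still computed from all the data.

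**Theorem 8:** Theorems 6 and 7A hold for the family of unmasked valid partitions. For $k\ge1$, the expected number of unmasked valid partitions that swamp exactly $k$ points obeys (3.1) with $k$ in place of $L$.

**Proof:** An unmasked valid $S$ is a valid partition of $A_0$ with $k\le L(S)$ outliers. Removing the added points can only increase $b_S$, and hence $H_S$. Moreover, $\kappa_k\le\kappa_{L(S)}$ and, for $k\ge1$, $\#A_0/k\ge N/L(S)$. Apply the earlier theorems to $A_0$. ∎

The gap used by Kashyap and Maiyuran is a difference of log likelihoods, which in our notation is $(b_S^2-a_S^2)/2$. They required it to be large, without giving a calibration. We correct it for the uncertainty of the fit at the deleted points.

**Definition 3 (significant partition):** Let $\sigma$ be known, and let $R_S$ be as in (4.1). A valid partition $S\ne A$ is *significant* if
$$\frac12\Big\{\inf_{\beta\in R_S}\ \min_{i\notin S}\frac{(y_i-\beta^Tx_i)^2}{\sigma^2}-a_S^2\Big\}\ \ge\ \log\frac{2(p+1)}{\delta}.$$

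**Theorem 9:** For every design and every contamination as above, the probability that some significant partition has $S\subsetneq A_0$ is at most $2\delta$. In particular, clean data have no significant partition with probability at least $1-2\delta$.

**Proof:** Let $\gamma=\log(2(p+1)/\delta)$. By Theorem 8, outside an event of probability $\delta$ we have $\alpha\in R_S$ for all unmasked valid $S$. Significance then implies $\varepsilon_i^2\ge a_S^2+2\gamma$ for every $i\in A_0-S$.

For $a\ge0$ and real $u$,
$$P(\varepsilon^2\ge a^2+2\gamma)\le e^{-\gamma}P(|\varepsilon|>a)\le e^{-\gamma}P(|\varepsilon-u|>a).$$
The first inequality follows by substituting $\sqrt{w^2+2\gamma}$ for the variable in the tail integral.

Condition on the errors in $S$ and multiply these inequalities over the $k$ points of $A_0-S$. The probability that all $k$ conditions hold is then at most $e^{-k\gamma}P(S\text{ is valid in }A_0)$. By Theorem 3A with $\lambda=0$ and $z=e^{-\gamma}$, the sum over $S\subsetneq A_0$ is at most
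$$(p+1)z(1-z)^{-p-1}\le\delta .\qquad∎$$

**Comment:** Replacing $\sigma$ by a larger number enlarges $R_S$ and makes significance harder to attain. If $\sigma$ is unknown, one may therefore use the upper confidence limit from the $\chi^2$ law of the inlier residuals, with error probability $\delta/\{(L+1)(L+2)\binom NL\}$. By a union bound, Theorem 9 then holds with $3\delta$.

Kashyap and Maiyuran proved consistency of their set estimate for one sufficiently remote outlier. Theorem 9 gives a version in which the number of outliers is unknown. Let $S_L^*$ minimize the residual sum of squares among sets of size $N-L$. Let $\hat S$ be the significant $S_L^*$ with the largest $L\le L_{\max}$, and put $\hat S=A$ if there is none.

**Theorem 10:** Let $\sigma$ be known. Suppose that there are at most $L_{\max}$ added points, and that the clean regressors have rank $p$ after any $L_{\max}$ deletions. Keep all regressors fixed, and let $|y_i-\alpha^Tx_i|\to\infty$ for each added point. Then $\liminf P(\hat S=A_0)\ge1-2\delta$.

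**Proof:** Let $L_0=N-\#A_0\le L\le L_{\max}$. Suppose a set $S$ of size $N-L$ contains an added point $i$, and put $T=S\cap A_0$. The residual sum of squares of $S$ is at least
$$(y_i-\alpha_T^Tx_i)^2/(1+x_i^TG_T^{-1}x_i),$$
which diverges. The sums for subsets of $A_0$ do not change. So, with probability tending to one, $S_{L_0}^*=A_0$ and $S_L^*\subsetneq A_0$ for all $L_0<L\le L_{\max}$.

Theorem 9 excludes the latter sets, except with probability $2\delta$. If $L_0\ge1$, then $A_0$ is eventually significant, because $b_{A_0}\to\infty$ and $R_{A_0}$ stays bounded. ∎

## VI. Examples

**Example 1 (arbitrary responses, and masking):** Let $p=1$. Take the points $(k,\pm w_k)$ for $k=1,\dots,n$, and one further point $(x_0,0)$ with $x_0$ large. Here $w_k=1-k^2/(2G)$, and $G$ is the sum of all the squared regressors.

Deleting $(k,w_k)$ gives the slope $-k/G+O(G^{-2})$. The residual of $(j,w_j)$ is then
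$$1+(jk-j^2/2)/G+O(G^{-2}),$$
which exceeds 1 at $j=k$ and has its strict maximum there. All other absolute residuals are below 1. By symmetry, all points but one can serve as the single outlier of a valid partition.

Now use these $2n+1$ pairs as the regressors of a clean model with $p=2$ and $\alpha=0$. Add one outlier with regressor $(0,M)$ and response $-KM$. As $M\to\infty$, every fit that retains the outlier has second coefficient tending to $-K$, and the outlier's residual tends to zero. As $K\to\infty$, the other residuals divided by $K$ tend to those found above.

Hence one masked outlier can produce $N-2$ valid partitions with $L=1$, with probability close to one. The restriction to unmasked partitions in Theorem 8 cannot be dropped.

**Example 2 (the largest count):** Let $x_i=M^{-i}w_i$, where any $p$ of the vectors $w_i$ are linearly independent, and let $M\to\infty$. Given $S$, let $B$ consist of its first $p$ indices, and let $m=\max B$. For $j\notin B$,
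$$x_j=\sum_{b\in B}c_{jb}M^{b-j}x_b,$$
with all $c_{jb}$ nonzero and independent of $M$. In the coordinates $x_b^T\theta$, $b\in B$, the normal equations give $x_b^T\alpha_S\to\varepsilon_b$. Almost surely, therefore:

- the residuals on $B$ tend to zero;
- the residual of each $j>m$ tends to $\varepsilon_j$;
- the residual of each $j<m$ outside $B$ diverges.

So $S$ is valid for large $M$ exactly when its outliers beyond $m$ are the points beyond $m$ with the largest $|\varepsilon_j|$. Each $p$-subset $B$ of $\{1,\dots,L+p\}$ gives exactly one such $S$ with $L$ outliers. Hence $v_L\to\binom{L+p}{p}$.

For a fixed cutoff $t>\max_j|\varepsilon_j|$, the sets in Theorem 3B are eventually $B\cup\{m+1,\dots,N\}$. Of these, $\binom{L+p-1}{p-1}$ have $L$ outliers, and $H_S(t)\to\sum_{b\in B}\Lambda_t(\varepsilon_b)$. Letting $M$, $t$ and $N$ tend to infinity in this order gives equality in Theorem 3B in the limit.

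**Example 3 (the largest error; proof of Theorem 7B):** If $L/p$ is below a large absolute constant, then $\Psi(p,L)\le Cp$. In that case $S=A$ suffices, since $Q_A$ is $\chi^2_p$. Otherwise $n=\lfloor L/(2p)\rfloor$ is large.

Choose $t$ so that $P(|\varepsilon|>t)=L/(16N)$. Then $1\le t^2\le10\log(N/L)$. Call a set *stable* if $a_S<t<b_S$.

The design has $p$ blocks of at most $n$ rows each. The rows of block $r$ are nonzero multiples of the $r$th unit vector, and all remaining rows are zero. Choose a stable set within each block, and add the zero rows with $|\varepsilon_j|<t$. The union $S$ is stable, and $Q_S$ is the sum of the contributions of the blocks. By Markov's inequality, with probability at least $7/8$ it has at most $np+L/2\le L$ outliers.

Every block has a stable set. To see this, minimize $\sum_j\min\{(\varepsilon_j-x_j\theta)^2,t^2\}$ over the block's scalar coefficient $\theta$. A minimum cannot occur at a concave kink. The points with absolute residual below $t$ at the minimum therefore form a nonempty stable set.

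Each block is made of groups, and all rows of group $l$ have the value $M^{-l}$. Suppose a subset $K$ of group $l$ is stable for the location problem within that group, and has mean error $\bar\varepsilon_K\neq0$. Adjoin to $K$ the points of later groups with $|\varepsilon_j|<t$. As in Example 2, this set is stable in the block for large $M$, and its contribution to $Q_S$ tends to $\#K\,\bar\varepsilon_K^{\,2}$.

Put $m=\lfloor\sqrt n\rfloor$ and define $v$ by $P(\varepsilon>v)=1/m$. For large $n$ we have $\frac12\log n\le v^2\le\log n$. There are two cases.

*Case (i): $t>v/20$.* Use $n$ groups of one row each. Every singleton is stable within its group, and $\max_j\varepsilon_j^2>v^2$ with probability tending to one as $n\to\infty$.

*Case (ii): $t\le v/20$.* Use $m$ groups of $m$ rows, and let $k=\lfloor v/(20t)\rfloor$. Suppose that $k$ errors of a group lie in $(v+t,v+2t)$ and its other errors are below $v$. Those $k$ points are then stable within the group, and they contribute more than $kv^2\ge v^3/(40t)$.

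With $\varphi$ the Gaussian density,
$$P(v+t<\varepsilon<v+2t)\ge\varphi(v+2t)\ge\varphi(v)e^{-4tv}\ge e^{-4tv}/m .$$
Using $\binom mk\ge(m/k)^k$, $(1-1/m)^m\ge1/4$ and $\log k\le tv$, we find that the event has probability at least
$$\tfrac14e^{-5ktv}\ge\tfrac14n^{-1/4}.$$
It therefore occurs in at least one of the $m$ groups with probability tending to one.

In both cases, for $n$ above an absolute constant and $M$ large, each block can contribute at least $c\,v^2\max(1,v/t)$ with probability at least $0.9$. By Markov's inequality, at least half of the blocks do so with probability at least $0.8$. Since $v^2\ge c\log(e+L/p)$, we obtain $Q_S\ge c\,\Psi(p,L)$ and $L(S)\le L$ with probability at least $0.8-1/8>1/2$. ∎

## VII. Discussion and Comparison

The closest counting result is that of [Krivulin, 1992]. Under a general position assumption, least median of squares with $L$ discarded points has exactly $\binom{L+p}{p}$ local minima. That criterion uses Chebyshev fits, each of which is determined by $p+1$ points. Counts of this kind are also obtained by the random sampling method of [Clarkson and Shor, 1989] and [Gärtner and Welzl, 2001], from which we took the summation over random subsets in Theorem 3.

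A least squares fit depends on all its points, so these arguments do not apply to it directly. Example 1 shows that their conclusion is in fact false for arbitrary responses. The new ingredient is Theorem 1, which supplies the missing property in distribution. Its determinant weights are those of volume sampling [Dereziński and Warmuth, 2018]. For least trimmed squares, [Klouda, 2010] characterizes the local minima and enumerates candidates, whose number grows with $N$.

Inference after deleting outliers has been studied asymptotically, under conditions on the regressors, in [Johansen and Nielsen, 2016] and [Berenguer-Rico, Johansen and Nielsen, 2023]. Exact conditional inference for a prespecified deletion rule is given in [Chen and Bien, 2020]. As in our Theorem 8, it concerns the true coefficients when all outliers have been removed. Our regions are more conservative, but they hold simultaneously over all valid partitions and all numbers of deletions. In this respect they resemble the regions of [Berk et al., 2013] for variable selection. We know of no earlier bound independent of $N$ and of the design for either the count or the critical value.

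The results have limits. The proof of Theorem 1 depends on the Gaussian law. The designs that attain the bounds are very unbalanced, so the bounds may be loose for a particular design. We have not optimized the constants, and we give no algorithm for listing the valid partitions. Finally, we have not removed the polynomial factor in (3.1). We conjecture that $v_L\le\binom{L+p}{p}$ for every design, which is proved here only for $L=1$.

## References

[1] Barthe, F., Guédon, O., Mendelson, S., and Naor, A. (2005), "A Probabilistic Approach to the Geometry of the $\ell_p^n$-Ball," *Ann. Probab.*, Vol. 33, pp. 480-513.

[2] Berenguer-Rico, V., Johansen, S., and Nielsen, B. (2023), "A Model Where the Least Trimmed Squares Estimator Is Maximum Likelihood," *J. Roy. Statist. Soc. B*, Vol. 85, pp. 886-912.

[3] Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013), "Valid Post-Selection Inference," *Ann. Statist.*, Vol. 41, pp. 802-837.

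[4] Chen, S., and Bien, J. (2020), "Valid Inference Corrected for Outlier Removal," *J. Comput. Graph. Statist.*, Vol. 29, pp. 323-334.

[5] Cheney, E.W. (1966), *Introduction to Approximation Theory*, New York: McGraw-Hill.

[6] Clarkson, K.L., and Shor, P.W. (1989), "Applications of Random Sampling in Computational Geometry, II," *Discrete Comput. Geom.*, Vol. 4, pp. 387-421.

[7] Dereziński, M., and Warmuth, M.K. (2018), "Reverse Iterative Volume Sampling for Linear Regression," *J. Mach. Learn. Res.*, Vol. 19.

[8] Gärtner, B., and Welzl, E. (2001), "A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization," *Discrete Comput. Geom.*, Vol. 25, pp. 569-590.

[9] Johansen, S., and Nielsen, B. (2016), "Asymptotic Theory of Outlier Detection Algorithms for Linear Time Series Regression Models," *Scand. J. Statist.*, Vol. 43, pp. 321-348.

[10] Kashyap, R.L., and Maiyuran, S. (1993), "Robust Regression and Outlier Set Estimation Using Likelihood Reasoning," Technical Report TR-EE 93-8, Purdue University.

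[11] Klouda, K. (2010), "BSA - Exact Algorithm Computing LTS Estimate," arXiv:1001.1297.

[12] Krivulin, N. (1992), "An Analysis of the Least Median of Squares Regression Problem," *Proceedings of COMPSTAT 1992*; arXiv:1210.4963.

[13] MacWilliams, F.J., and Sloane, N.J.A. (1977), *The Theory of Error-Correcting Codes*, Amsterdam: North-Holland.

[14] Prékopa, A. (1973), "On Logarithmic Concave Measures and Functions," *Acta Sci. Math. (Szeged)*, Vol. 34, pp. 335-343.

[15] Rousseeuw, P.J. (1984), "Least Median of Squares Regression," *J. Amer. Statist. Assoc.*, Vol. 79, pp. 871-880.

[16] Rousseeuw, P.J., and Van Driessen, K. (2006), "Computing LTS Regression for Large Data Sets," *Data Min. Knowl. Discov.*, Vol. 12, pp. 29-45.

## Appendix

**Proof of Theorem 1:** Let $\xi_j$ be independent standard Gaussian variables conditioned on $(-t,t)$. The vector $\sum_{j\in S}\xi_jx_j$ has the density
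$$f_S(w)=F(t)^{-\#S}(\det G_S)^{-1/2}\int\prod_{j\in S}\varphi(r_j)1_{\{|r_j|<t\}}\,dr ,$$
where the integral is over the affine space $\sum_{j\in S}r_jx_j=w$, with its Euclidean measure.

For $w=0$, this space is the space of residual vectors on $S$, and the residual vector is standard Gaussian on it. Hence
$$f_S(0)=(2\pi)^{-p/2}F(t)^{-\#S}(\det G_S)^{-1/2}\pi_S(t).\tag{1}$$

Marginals of log-concave functions are log-concave [Prékopa, 1973]. So $f_S$ and $f_T$ are even and log-concave, and in particular $f_T\le f_T(0)$. Now $f_S$ is the density of a convolution of $f_T$ with a probability measure, so $f_S\le f_T(0)$ almost everywhere. Being log-concave and positive near the origin, $f_S$ is continuous there. Thus $f_S(0)\le f_T(0)$. By (1),
$$(\det G_S)^{-1/2}\pi_S(t)\le(\det G_T)^{-1/2}\pi_T(t)F(t)^{\#(S-T)}.$$
Multiplying by $(2\pi)^{-p/2}\det G_T\,\exp(-\theta^TG_S\theta/2)$ gives
$$\frac{\det G_T}{\det G_S}\,n_S(\theta)\pi_S(t)\le n_T(\theta)\pi_T(t)\prod_{j\in S-T}F(t)\exp\{-(x_j^T\theta)^2/2\}.\tag{2}$$
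By (2.1), this is the assertion. ∎

**Proof of Theorem 2:** We may assume that $\#U>p$ and that $G_U$ is nonsingular. For $T=U-\{i\}$, put $Z_i=\varepsilon_i-x_i^T\alpha_T$. This is a centered Gaussian variable, independent of the residual vector on $T$.

*Step 1: $\lambda=0$.* The inequality $a_T<|Z_i|$ is preserved under small changes of the design. By Fatou's lemma, we may therefore assume that any $p$ regressors are linearly independent.

Under this Haar condition, $\max_{j\in T}|\varepsilon_j-x_j^T\beta|$ has a unique minimizer $\beta_T$ [Cheney, 1966]. Denote the minimum by $c_T$. Both $\beta_T-\alpha_T$ and $c_T$ are functions of the least squares residuals on $T$, and $c_T\le a_T$.

Condition on these residuals. A shift can only reduce the probability that a centered Gaussian variable lies in a symmetric interval. Hence
$$P(|Z_i|>a_T)\le P(|\varepsilon_i-x_i^T\beta_T|>c_T)\le P(c_T<c_U).$$
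The last step uses uniqueness: if $c_T=c_U$, then $\beta_T=\beta_U$, whose absolute residual at $i$ is at most $c_T$.

The convex sets $\{\beta:|\varepsilon_j-x_j^T\beta|<c_U\}$, $j\in U$, have empty intersection. By Helly's theorem, some subfamily of at most $p+1$ of them already has empty intersection. For $i$ outside this subfamily, $c_{U-\{i\}}=c_U$. Therefore
$$\sum_iP(|Z_i|>a_T)\le p+1.\tag{3}$$

*Step 2: general $\lambda$.* Weighting by $(1-\lambda)^{p/2}\exp(\lambda Q_T/2)$ changes the law of $\alpha_T$ to $N(0,G_T^{-1}/(1-\lambda))$. It leaves $\varepsilon_i$ and the residuals on $T$ unchanged.

Put $g_i=x_i^TG_T^{-1}x_i$ and $h_i=x_i^TG_U^{-1}x_i=g_i/(1+g_i)$. The weighting multiplies the variance of $Z_i$ by
$$s_i^2=\frac{1+g_i/(1-\lambda)}{1+g_i}=1+\frac{\lambda h_i}{1-\lambda}.$$
The distribution function of $|Z_i|$ is concave on $[0,\infty)$. So, for every $a\ge0$,
$$P(s_i|Z_i|>a)-P(|Z_i|>a)\le1-1/s_i\le s_i^2-1 .$$
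Since $\sum_ih_i\le p$, inequality (3) bounds the sum of the weighted probabilities by
$$p+1+\frac{p\lambda}{1-\lambda}\le\frac{p+1}{1-\lambda}.\qquad∎$$

**Proof of Theorem 4:** We use the following result of [Barthe et al., 2005, Section 3.3]. If $R$ is standard Gaussian on a $k$-dimensional subspace of $\mathbb R^n$, then $P(\max_j|R_j|<t)/F(t)^k$ is nonincreasing in $t$. Thus $\pi_S(t)/F(t)^k$ is nonincreasing, where $k=\#S-p$.

Fix $S\ne A$ with $k\ge1$ and $G_S$ nonsingular. Condition on the errors outside $S$, and put $t(\theta)=\min_{i\notin S}|\varepsilon_i-x_i^T\theta|$. The conditional probability that $S$ is valid is $\int n_S(\theta)\pi_S(t(\theta))\,d\theta$.

Let $j\in S$ and $T=S-\{j\}$, with $G_T$ nonsingular. The conditional probability that $T$ is valid and that $j$ is its closest outlier equals
$$\int n_T(\theta)\int_{-t(\theta)}^{t(\theta)}\pi_T(|r|)\,\varphi(r+x_j^T\theta)\,dr\,d\theta .$$
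For $r>0$ we have $\varphi(r+u)+\varphi(-r+u)\ge F'(r)\exp(-u^2/2)$. By (2), the last integral is therefore at least
$$\frac{\det G_T}{\det G_S}\int n_S(\theta)\int_0^{t(\theta)}\pi_S(r)\frac{F'(r)}{F(r)}\,dr\,d\theta .$$
The determinant ratio equals $1-x_j^TG_S^{-1}x_j$, and these numbers sum to $k$ over $j\in S$. By the quoted monotonicity,
$$k\int_0^t\pi_S(r)\frac{F'(r)}{F(r)}\,dr\ \ge\ \frac{\pi_S(t)}{F(t)^k}\int_0^tkF(r)^{k-1}F'(r)\,dr=\pi_S(t).$$
So the sum over $j$ is at least the conditional probability that $S$ is valid.

Remove the conditioning and sum over all $S$ with $L$ outliers. A valid $T$ with $L+1$ outliers is counted at most once, since its closest outlier is almost surely unique. Hence $v_{L+1}\ge v_L$. ∎

**Proof of Theorem 7A:** Put $d=p+\log(1/\delta)$, so that $e^{-3d}\le\delta/20$. For a partition with $L$ outliers, write $\ell=\log(e+L/d)$. Steps 1, 2 and 3 discard events of total probability less than $\delta$.

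*Step 1: a bound on $H_S$.* We have
$$\log(L+1)\le\log\binom{L+p+1}{p+1}\le Cp\log(e+L/p)\le Cd\ell .$$
By Theorem 6 with $\delta/2$, we may assume that $H_S\le Cd\ell$ for all valid $S$. This settles the case $S=A$, because $Q_A=2H_A$.

*Step 2: the large errors.* Let $s^2=4\log(e+N/d)$. Then
$$E\exp\big(\varepsilon^21_{\{|\varepsilon|>s\}}/4\big)\le1+\sqrt2\,e^{-s^2/4}\le1+\sqrt2\,d/N .$$
By Markov's inequality, outside an event of probability $e^{-3d}$,
$$\sum_j\varepsilon_j^21_{\{|\varepsilon_j|>s\}}\le18d.\tag{4}$$
If $N<8d$, then $Q_S\le\sum_j\varepsilon_j^2\le Ns^2+18d\le Cd$, and the proof is complete. From now on let $N\ge8d$.

*Step 3: a lower bound on $a_S$.* Let $h=\#S\ge N/2$, with $G_S$ nonsingular. The covariance of the residual vector on $S$ is a projection of rank $h-p\ge3h/4$. Given any $i\le h/2$ of its coordinates, the conditional covariance is a nonrandom projection of rank at least $h/4$. Some further coordinate therefore has conditional variance at least $1/4$. Exposing such coordinates one at a time gives
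$$\pi_S(t)\le F(2t)^{h/2}\le F(2t)^{N/4}.$$

For $1\le L\le N/2$, define $t_L$ by
$$-(N/4)\log F(2t_L)=L\log(eN/L)+L+3d .$$
Since $\binom NL\le(eN/L)^L$, a union bound shows that $a_S\ge t_{L(S)}$ for all these $S$, outside an event of probability $e^{-3d}$.

Put $w=\max(L,d)/N\le1/2$. Then
$$-\log F(2t_L)\le4w\{5+\log(1/w)\}\le C\sqrt w .$$
The Gaussian tail satisfies $1-F(r)\ge c\exp(-r^2)$. This gives $t_L^2\ge c\log(1/w)$ for small $w$. For the remaining $w$ the same bound holds because $F(2t_L)\ge c$. Hence, for a valid $S$, the number $t=b_S$ satisfies
$$t\ge t_0,\qquad \frac{s^2}{t^2}\le C\,\frac{\log(N/d)}{\log(N/\max(L,d))}\le C\Big(1+\frac{\ell}{\log(N/L)}\Big),\tag{5}$$
where $t_0>0$ is an absolute constant.

*Step 4: a lower bound on $\Lambda_t$.* The second derivative $\Lambda_t''(u)$ is the variance of $N(u,1)$ conditioned on $(-t,t)$. For $|u|\le t$, this law has density at most $D=\varphi(0)/P(0<\varepsilon<t_0)$, so its variance is at least $1/(12D^2)$. Thus $\Lambda_t(u)\ge cu^2$ for $|u|\le t$. By convexity, for all $u$,
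$$\Lambda_t(u)\ge c\min(u^2,t|u|).\tag{6}$$

*Step 5: conclusion.* For $j\in S$ we have $|\varepsilon_j-u_j|<t$, so $|u_j|\le|\varepsilon_j|+t$. If $|u_j|\le s+2t$, then
$$u_j^2\le(2+s/t)\min(u_j^2,t|u_j|).$$
Otherwise $|\varepsilon_j|>s$ and $|u_j|\le2|\varepsilon_j|$. Summing over $S$ and using (4) and (6), we get
$$Q_S\le C(2+s/t)H_S+72d .$$
Step 1 and (5) now give $Q_S\le C\,\Psi(d,L)$. ∎
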